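\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,paralist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\title{Transfer learning of a regression model from slopes alone:\\ a sharp threshold for generic identification under random covariate sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A sequence of data sets is drawn from one population. Each records the response and some of $p$ covariates, and only its fitted slopes are passed on. Established methods for combining such fits into the regression on all covariates rely on covariance information. We show that the slopes alone can suffice, and find how many fits this takes. Let the population moments be generic, that is, lie outside a null set, and let each covariate be recorded independently with a fixed probability $q\in(0,1)$. As $p\to\infty$, with probability tending to one, the population slopes of $(1+\epsilon)\max\{1,1/(2q)\}\,p$ data sets determine the full regression, and even the covariance matrix of the covariates up to scale. With $1-\epsilon$ in place of $1+\epsilon$ they do not determine the full regression. For $q\le 1/2$ the transition is abrupt: below the threshold the earlier fits leave almost all degrees of freedom of the next fit undetermined. For arbitrary covariate sets of size at most $s$, generic identification takes at least $p(p+2-s)/2$ slopes. These results hold for linear regression and, under the normal discriminant model, for logistic regression. For fixed $p$ and generic moments, we give an estimator that uses only the reported slopes and is root-$n$ consistent whenever the full regression is identified.
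\end{abstract}

\section{Introduction}
Often all that remains of an earlier study is its vector of regression coefficients. \citet{VWB} propose to transfer this vector to the next data set by making it the target of a ridge penalty. Their procedure deliberately carries no covariance information, because it is meant for sequences of data sets in which covariates come and go. Their theory, however, keeps the covariates fixed. For changing covariates they suggest, on pragmatic grounds, shrinking each coefficient to its latest estimate. A slope changes its meaning when other covariates enter or leave the model. This leaves a basic question open: can the regression on all covariates be learned from such coefficients at all, by any method?

The same difficulty is well known in meta-analysis \citep{BeckerWu}, where it is resolved by supplying covariance information. \citet{Yoneoka} reconstruct it from further summary statistics. The generalized meta-analysis of \citet{Kundu} requires a reference sample on all covariates. Its recent variant \citep{Norton} requires covariate covariance matrices from the studies or from a reference population. \citet{Kitagawa} leave the correlation structure unknown and, under a restriction on it, obtain bounds on the coefficients of the full regression. We know of no earlier result on how many coefficient vectors it takes to identify the full regression without such input.

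Here we answer this question for data sets from a common population with generic moments. The starting point is that the normal equations are linear in those moments, so that the disagreement between fits is a measurement of the missing covariance matrix. If each of $p$ covariates is recorded independently with probability $q$, there is a sharp threshold at
\[
\max\{1,1/(2q)\}\,p
\]
data sets. Above it, the regression on every subset of the covariates is determined. Below it, the full regression is not. The second statement does not follow from counting parameters, since the full regression has only $p$ coefficients while of the order of $p^2$ slopes are available. It rests on a structural property of the relations between regression fits, which also gives a quadratic lower bound for arbitrary covariate sets. We further derive the rate at which information accumulates along the sequence, carry the results over to logistic regression in the normal discriminant model, and construct consistent estimators for fixed $p$. A comparison with existing approaches and a worked example follow. The proofs are in the Supplementary Material, included at the end.

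\section{Methods}
\subsection{Model and structure of the fits}
Data set $t=1,\ldots,T$ records the covariates in $S_t\subseteq[p]=\{1,\ldots,p\}$. We call $(S_1,\ldots,S_T)$ the \emph{pattern} and write $z_t\in\{0,1\}^p$ for the indicator vector of $S_t$. The pattern is known.
\begin{compactitem}
\item[\underline{\textit{A1.linear}}] The data sets are independent, and the $t$-th consists of $n_t$ independent copies of $(Y,X_{S_t})$. The law of $(Y,X)$ is the same for all $t$, has finite fourth moments, and $\Sigma=\Var(X)$ is positive definite. Write $c=\mathrm{Cov}(X,Y)$.
\end{compactitem}
A common population is also assumed by \citet{Kundu}. Let $\Sym$ be the space of symmetric $p\times p$ matrices with the Frobenius inner product. The parameter $\theta=(\Sigma,c)$ ranges over the open cone $\Theta=\{\Sigma\succ0\}$ in $\Sym\times\R^p$, a space of dimension $N=p(p+3)/2$. The population slopes $\beta_S=\beta_S(\theta)\in\R^p$ of the regression on $X_S$ are zero outside $S$ and solve
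\begin{equation}\label{eq:normal}
(\Sigma\beta_S-c)_S=0 .
\end{equation}
The target is $\beta=\beta_{[p]}=\Sigma^{-1}c$. Only slopes are passed on; intercepts, standard errors and residual variances are not. Sampling error is ignored until Section~\ref{sec:est}.

We read \eqref{eq:normal} as an equation for $\theta$. Define the linear map
\begin{equation}\label{eq:M}
M:\Sym\times\R^p\to\bigoplus\nolimits_{t=1}^T\R^{S_t},\qquad M(A,g)=\big((A\beta_{S_t}-g)_{S_t}\big)_{t=1}^T ,
\end{equation}
and let $\cL=\ker M$ and $r=\rank M$. The map is computable from the slopes, and the parameters that produce these same slopes are exactly those in $\cL\cap\Theta$. We say that $\beta$ is \emph{determined} if all of them have the same full regression. As $\cL\cap\Theta$ is a nonempty open subset of $\cL$,
\begin{equation}\label{eq:det}
\beta\text{ is determined}\quad\Longleftrightarrow\quad A\beta=g\ \text{ for all }(A,g)\in\cL .
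\end{equation}
Equivalently, appending $[p]$ to the pattern does not increase $r$. We call the pattern \emph{complete} if $\cL=\R\theta$. The slopes then determine $\theta$ up to a positive factor, and hence $\beta_S$ for every $S$. No more is possible, since slopes do not depend on that factor.

Call $\theta$ \emph{generic} if, for every pattern, both $M$ and the matrix with columns $\beta-\beta_{S_t}$ attain their maximal rank over $\Theta$ at $\theta$. Repeated sets do not affect these ranks, so there are finitely many conditions. All entries are rational in $\theta$, so the generic parameters form an open set whose complement is Lebesgue null. At a generic parameter, $r$, completeness and determination of $\beta$ depend on the pattern only.

Some exceptional set is unavoidable. Let $\Sigma$ be tridiagonal with nonzero off-diagonal entries and $c=(1,0,\ldots,0)^\top$, with $p\geq2$. Changing $\Sigma_{pp}$ then changes $\beta$, but no $\beta_S$ with $S\neq[p]$.

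\subsection{Learning the linear regression model}
The main result concerns covariates that come and go at random.
\begin{compactitem}
\item[\underline{\textit{A2.pattern}}] The entries of $z_1,z_2,\ldots$ are independent Bernoulli variables with a fixed success probability $q\in(0,1)$. Limits are taken as $p\to\infty$ with $T/p\to\alpha\in(0,\infty)$.
\end{compactitem}
With probability tending to one, every data set then lacks about $(1-q)p$ covariates. Put
\[
\alpha_q=\max\{1,\,1/(2q)\}.
\]

\begin{theorem}[Sharp threshold for learning from slopes alone]\label{thm:threshold}
Suppose that \textit{A1.linear} and \textit{A2.pattern} hold and that $\theta$ is generic for each $p$.
\begin{compactenum}[(i)]
\item If $\alpha>\alpha_q$, the probability that the pattern is complete tends to one. The slopes then determine $\beta$, every $\beta_S$, and $(\Sigma,c)$ up to a common factor.
\item If $\alpha<\alpha_q$, the probability that $\beta$ is determined tends to zero.
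\end{compactenum}
\end{theorem}

The $p$ coefficients of the full model thus become available, to first order, at the same moment as the whole covariance matrix. Moreover, recording more than half of the covariates does not lower the threshold: about $p$ data sets are needed whether each records $50\%$ or $99\%$ of them. Recovery above the threshold amounts to solving the linear system $M(A,g)=0$.

The next theorem describes how information accumulates. Let $r_T$ be the rank of $M$ for the first $T$ data sets, and let $\Delta_T=r_{T+1}-r_T$. At a generic parameter, $\Delta_T$ is the maximal rank of the derivative of $\beta_{S_{T+1}}$ on $\cL\cap\Theta$. It is therefore the number of degrees of freedom of the next fit that the earlier fits leave undetermined.

\begin{theorem}[Accumulation of information]\label{thm:rank}
Under the assumptions of Theorem~\ref{thm:threshold},
\[
p^{-2}r_T\;\longrightarrow\;\rho(\alpha)=\min\Big\{q\alpha,\ \tfrac12-\tfrac12(1-\alpha)_+^2\Big\}\qquad\text{in }L^1 .
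\]
If $\rho$ is differentiable at $\alpha$, then $p^{-1}\E\Delta_T\to\rho'(\alpha)$.
\end{theorem}

For $q\le1/2$ we have $\rho'(\alpha)=q$ for all $\alpha<\alpha_q$. Since $\Delta_T\le|S_{T+1}|$, the undetermined fraction $\Delta_T/|S_{T+1}|$ tends to one in probability below the threshold. Above the threshold it is exactly zero, with probability tending to one. For $q>1/2$ there is an intermediate phase. At $\alpha=2(1-q)$ the derivative $\rho'$ drops from $q$ to $2q-1$, and it then decreases linearly to zero at $\alpha=1$.

One might hope to do much better by planning which covariates to record. The following bound holds for every pattern and every $p$.

\begin{theorem}[Lower bound for arbitrary patterns]\label{thm:any}
Suppose that \textit{A1.linear} holds, that $\theta$ is generic and that $|S_t|\le s$ for all $t$. If $\beta$ is determined, then
\[
\sum\nolimits_{t=1}^T|S_t|\;\ge\; r\;\ge\;\tfrac12\,p\,(p+2-s).
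\]
\end{theorem}

Data sets with at most $qp$ covariates must therefore number at least $(1-q)p/(2q)$. For $q\le1/2$, no plan improves asymptotically on the random pattern by more than the factor $1-q$.

The theorems use only the form of \eqref{eq:normal}. They therefore also apply, with no sampling error, when all models are fitted to one data set and its sample moments take the place of $\theta$. \citet{BeckerWu} describe literatures in which dozens of different models have been published for a single survey.

\subsection{Learning the logistic regression model}
Omitting covariates from a logistic model generally destroys its logistic form. The normal discriminant model is a classical case in which it does not.
\begin{compactitem}
\item[\underline{\textit{A3.logistic}}] The data sets are independent random samples of $(Y,X_{S_t})$, with $Y\in\{0,1\}$ and $X\,|\,Y=y\sim\mathcal{N}(\mu_y,\Sigma)$, $\Sigma\succ0$. The probability $\Prob(Y=1)\in(0,1)$ may depend on $t$. Write $c=\mu_1-\mu_0$.
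\end{compactitem}
By Bayes' rule, the log-odds of $Y$ given $X_S$ are affine in $X_S$ with slope $\Sigma_{SS}^{-1}c_S$. The logistic slopes thus satisfy \eqref{eq:normal}, and every $\theta\in\Theta$ occurs. Consequently Theorems~\ref{thm:threshold}--\ref{thm:any} hold with \textit{A3.logistic} in place of \textit{A1.linear}.

\subsection{Estimation from the reported slopes}\label{sec:est}
Now fix $p$, and let $\hat b_t$ be the slopes reported for data set $t$, padded with zeros. Form $\hat M$ by substituting $\hat b_t$ for $\beta_{S_t}$ in \eqref{eq:M}. The generic rank $r$ is known from the pattern. Let $(\hat A_k,\hat g_k)$, $k=1,\ldots,N-r$, be orthonormal eigenvectors of $\hat M^*\hat M$ for its $N-r$ smallest eigenvalues, and define
\[
\hat\beta=\arg\min_{b\in\R^p}\sum\nolimits_{k=1}^{N-r}\|\hat A_kb-\hat g_k\|_2^2 .
\]
For a complete pattern this is $\hat A_1^{-1}\hat g_1$.

\begin{theorem}[Consistency for large data sets]\label{thm:large}
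Fix $p$, the pattern and a generic $\theta$, and let $n=\min_tn_t\to\infty$.
\begin{compactenum}[(i)]
\item Suppose that \textit{A1.linear} or \textit{A3.logistic} holds and that $\hat b_t=\beta_{S_t}+O_P(n^{-1/2})$ for all $t$. If $\beta$ is determined, then $\hat\beta=\beta+O_P(n^{-1/2})$.
\item Suppose that \textit{A1.linear} holds with $(Y,X)$ nonsingular normal, and that the $\hat b_t$ are least squares slopes. If $\beta$ is not determined, no estimator based on $\hat b_1,\ldots,\hat b_T$ is consistent throughout a neighbourhood of $\theta$.
\end{compactenum}
\end{theorem}

Part (i) covers least squares and logistic maximum likelihood slopes. It also covers the updated ridge linear regression estimates of \citet{VWB} when the penalty parameters are $O_P(n^{1/2})$, as these differ from least squares by $O_P(n^{-1/2})$.

If the data sets stay small and their number grows, the noise in $\hat M$ does not vanish. The indicators $z_t$ can then serve as instruments. With $\circ$ the element-wise product, let $(\tilde A,\tilde g)$ be a unit vector minimizing the Frobenius norm of
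\begin{equation}\label{eq:iv}
T^{-1}\sum\nolimits_{t=1}^T\{z_t\circ(A\hat b_t-g)\}\,z_t^\top ,
\end{equation}
and put $\tilde\beta_T=\tilde A^{-1}\tilde g$. The linear map \eqref{eq:iv} is a running average, so it can be updated as each fit arrives.

\begin{theorem}[Consistency for many small data sets]\label{thm:small}
Fix $p$. Let the $z_t$ be independent copies of a vector $z$, independent of the observations, such that $\E(z_izz^\top)$ is nonsingular for every coordinate $z_i$ of $z$. Suppose that \textit{A1.linear} holds with $(Y,X)$ nonsingular normal, that all data sets have one fixed size $n$ with $n\ge|S_t|+3$ almost surely, and that the $\hat b_t$ are least squares slopes. Then, for almost every $\theta$, $\tilde\beta_T=\beta+O_P(T^{-1/2})$ as $T\to\infty$.
\end{theorem}

The condition on $z$ holds, for instance, if all sets of one or two covariates have positive probability. It does not require any data set to contain all covariates when $p\ge3$.

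\section{Comparisons}
\subsection{Updated ridge regression}
With an element-wise target, the updated ridge estimator moves its running estimate $b$ along the least squares score of the covariates that are present. Under independent inclusion with probability $q$, the expected score per observation is
\[
\E\big[z\circ\{c-\Sigma(z\circ b)\}\big]=q\,\big[c-\{q\Sigma+(1-q)\diag(\Sigma)\}\,b\big].
\]
This identity is familiar from dropout \citep{Srivastava}. At $b=\beta$ it equals $q(1-q)\{\Sigma-\diag(\Sigma)\}\beta$, which is in general nonzero for correlated covariates. The element-wise target thus does not correct for omitted covariates. The results above show that the information needed for the correction is present in the sequence of fits.

\subsection{Methods that use covariance information}
If each data set also passes on the covariance matrix of its covariates, $\theta$ is identified once every pair of covariates has been recorded together. Under independent inclusion this fails with probability at most $p^2(1-q^2)^T$, so $O(\log p)$ data sets suffice. By Theorem~\ref{thm:threshold}, withholding covariance information raises this number to $(1+o(1))\alpha_qp$.

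The symmetry of $\Sigma$ is essential for that constant. One could solve \eqref{eq:normal} one row at a time, using for row $i$ the data sets that record covariate $i$. This takes $p$ such data sets per row, and hence about $p/q$ in all. For $q\le1/2$ that is twice the threshold.

\section{Illustration}
Take $p=3$ and suppose that six studies report the following slopes, free of sampling error.
\begin{center}
\begin{tabular}{l|cccccc}
covariate set & $\{1\}$ & $\{2\}$ & $\{3\}$ & $\{1,2\}$ & $\{1,3\}$ & $\{2,3\}$\\ \hline
slope of $X_1$ & 21 & & & 21 & 16 & \\
slope of $X_2$ & & 21 & & 21 & & 16\\
slope of $X_3$ & & & 18 & & 10 & 10
\end{tabular}
\end{center}
Here \eqref{eq:normal} reduces to the omitted variable formula of \citet{Cochran}, solved for the covariances. It gives $\Sigma_{13}/\Sigma_{11}=(21-16)/10$ and $\Sigma_{13}/\Sigma_{33}=(18-10)/16$, the same values with covariate 2 in place of covariate 1, and $\Sigma_{12}=0$. Up to scale, $\Sigma$ has unit diagonal, $\Sigma_{13}=\Sigma_{23}=1/2$ and $c=(21,21,18)^\top$. Hence $\beta=(24,24,-6)^\top$. Every study that records $X_3$ finds a positive slope, yet together the studies imply that its slope in the full model is negative.

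\section{Conclusion}
For a common population with generic moments, a regression on all covariates can be learned from the slopes of regressions on some of them, without any covariance information. Under independent inclusion of the covariates, $\max\{1,1/(2q)\}\,p$ fits are necessary and sufficient to first order.

The threshold concerns identification. The error rates of Section~\ref{sec:est} are for fixed $p$, and we have not bounded their constants, which may be large near the threshold or near exceptional parameters. The logistic results need the normal discriminant model, and we do not treat covariate distributions that differ between data sets. It remains open to characterize combinatorially the patterns that determine $\beta$, and to find how far reported standard errors lower the threshold.

\appendix
\section*{Supplementary Material}
We first show that $M$ has nearly maximal rank and then use a few more data sets to reach it exactly. Thresholds for the rigidity of random graphs are proved in two similar stages, by different arguments \citep{Lew,Peled}. A related Jacobian occurs in sparse factor analysis \citep{Drton}. The classical tools used are Lindeberg replacement, Gaussian concentration, the Efron--Stein inequality \citep[see][]{BLM} and the law of \citet{MP}.

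We identify $\bigoplus_t\R^{S_t}$ with the $p\times T$ matrices that vanish where $Z=(z_1,\ldots,z_T)$ does. At $\theta_0=(I,\one)$ we have $\beta_{S_t}=z_t$, and $M$ becomes
\[
M_0(A,g)=Z\circ(AZ-g\one^\top).
\]
Its rank $r^0$ is at most the generic rank $r$.

\subsection*{I. Proof of Theorem~\ref{thm:rank}}

\begin{lemma}\label{lem:rank}
Under \textit{A2.pattern}, $\liminf p^{-2}\E r^0\ge\rho(\alpha)$.
\end{lemma}

\begin{proof}
For $V=(v_1,\ldots,v_T)\in\R^{p\times T}$ define $\cA_V:\Sym\to\R^{p\times T}$ by $\cA_VA=Z\circ(AV)$. Write $x\odot y=(xy^\top+yx^\top)/2$. For a cell $\omega=(i,t)$ put $a_\omega=e_i\odot v_t$, so that $(\cA_VA)_\omega=Z_\omega\langle a_\omega,A\rangle$. Let $\Xi=(Z-q\one\one^\top)/\sqrt{pq(1-q)}$. Restricting $M_0$ to $g=qA\one$ shows that $r^0\ge\rank\cA_\Xi$. Fix $\eta\in(0,1)$.

\emph{Step 1: decoupling $V$ from $Z$.} Let $\Gamma$ have independent $\mathcal N(0,1/p)$ entries, independent of $Z$. Put $\Psi_\eta(V)=\log\det(I+\eta^{-1}\cA_V^*\cA_V)$. Replace the columns of $\Xi$ by those of $\Gamma$ one at a time. When replacing column $t$, condition on all other columns of $Z$ and $V$, and let
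\[
R_t=\Big(\eta I+\sum\nolimits_{\omega\text{ outside column }t}Z_\omega a_\omega a_\omega^*\Big)^{-1}.
\]
Up to a term fixed by the conditioning, $\Psi_\eta$ equals
\[
\log\det\{I_p+\diag(z_t)\,G(v_t)\diag(z_t)\},\qquad G(v)_{ij}=\langle e_i\odot v,R_t(e_j\odot v)\rangle .
\]
Here $G(v)_{ij}=v^\top R^{ij}v$ with $R^{ij}_{kl}=\langle e_i\odot e_k,R_t(e_j\odot e_l)\rangle$. These numbers are the entries of $R_t$ extended by zero to the skew-symmetric matrices, so $\sum_{i,j}\|R^{ij}\|_F^2\le p^2\eta^{-2}$.

Under either law, $v_t$ has independent centred entries with variance $1/p$ and fourth moment $O(p^{-2})$. Hence $\bar G=\E G(v_t)$ is the same for both laws, and $\Var(v_t^\top R^{ij}v_t)\le C_qp^{-2}\|R^{ij}\|_F^2$. It follows that $\E\|G(v_t)-\bar G\|_F^2\le C_q\eta^{-2}$.

On positive semidefinite $p\times p$ matrices, the gradient of $\log\det(I+\cdot)$ has Frobenius norm at most $\sqrt p$. Replacing $G(v_t)$ by $\bar G$ therefore changes the expectation by $O(\sqrt p/\eta)$, whatever the dependence between $v_t$ and $z_t$. After that replacement the two expectations coincide. Summing over $t$ gives
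\begin{equation}\label{eq:lind}
\E\Psi_\eta(\Xi)-\E\Psi_\eta(\Gamma)=O(p^{3/2}/\eta).
\end{equation}
Let $H=I-\eta(\cA_V\cA_V^*+\eta I)^{-1}$ be the ridge hat matrix. Its eigenvalues $x_j$ lie in $[0,1]$, and $\Psi_{\eta/2}-\Psi_\eta=\sum_j\log(1+x_j)$. This sum lies between $(\log2)\tr H$ and $(\log 2)\rank\cA_V$. Applying \eqref{eq:lind} at $\eta$ and $\eta/2$ yields
\begin{equation}\label{eq:trH}
\E r^0\ge\E\tr H-o(p^2),
\end{equation}
where, here and below, $V=\Gamma$ and $\cA=\cA_\Gamma$.

\emph{Step 2: the leverages concentrate.} Define
\[
\ell_\omega=\Big\langle a_\omega,\Big(\eta I+\sum\nolimits_{\omega'\ne\omega}Z_{\omega'}a_{\omega'}a_{\omega'}^*\Big)^{-1}a_\omega\Big\rangle\le\frac{\|v_t\|_2^2}{\eta},\qquad h_\omega=\frac{\ell_\omega}{1+\ell_\omega}.
\]
Then $H_{\omega\omega}=Z_\omega h_\omega$. The variable $h_\omega$ is independent of $Z_\omega$, and its law does not depend on $\omega$. We show that $\Var(h_\omega)\to0$. In this step fix $\omega$ and set $Z_\omega=1$, so that $h_\omega=H_{\omega\omega}$.

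With $Q=(\cA\cA^*+\eta I)^{-1}$ we have $\mathrm dH=\eta Q(\mathrm d\cA\,\cA^*+\cA\,\mathrm d\cA^*)Q$. In operator norm, $\|\eta Q\|\le1$, $\|\cA^*Q\|\le1/(2\sqrt\eta)$ and $\|\mathrm d\cA\|\le\|\mathrm dV\|_F$. Given $Z$, each entry of $H$ is therefore an $\eta^{-1/2}$-Lipschitz function of $V$, and so is sub-Gaussian about its mean with variance factor $1/(\eta p)$. In particular $\Var(h_\omega\,|\,Z)\le1/(\eta p)$.

Changing the sign of column $t$ of $V$ conjugates $H$ by the sign change of the cells in column $t$. The same holds for a row, because $Z\circ(AJV)=J\{Z\circ(JAJ\,V)\}$ for a diagonal sign matrix $J$, and $A\mapsto JAJ$ is orthogonal. Distinct cells differ in their row or their column. Hence $\E(H_{\omega\omega'}\,|\,Z)=0$ for $\omega'\neq\omega$. Outside an event whose probability decays faster than any power of $p$, we thus have
\[
\max\nolimits_{\omega'\ne\omega}|H_{\omega\omega'}|\le p^{-1/4},\qquad\max\nolimits_t\|v_t\|_2\le2 .
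\]
Switching $Z_{\omega'}$ from one to zero changes $h_\omega$ by $H_{\omega\omega'}^2/(1-H_{\omega'\omega'})=H_{\omega\omega'}^2(1+\ell_{\omega'})$, which is at most one. Since $\sum_{\omega'}H_{\omega\omega'}^2\le1$, the Efron--Stein inequality gives
\[
\E\Var(h_\omega\,|\,V)\le\E\sum\nolimits_{\omega'\ne\omega}Z_{\omega'}H_{\omega\omega'}^4(1+\ell_{\omega'})^2\le(1+4/\eta)^2p^{-1/2}+o(1).
\]
As $V$ and $Z$ are independent, $\Var(h_\omega)\le\E\Var(h_\omega\,|\,V)+\E\Var(h_\omega\,|\,Z)\to0$.

\emph{Step 3: a dichotomy.} Pass to a subsequence along which $p^{-2}\E\tr H$ tends to its limit inferior and $\E h_\omega\to\bar h$. Since $\E\tr H=qpT\,\E h_\omega$, the limit is at least $q\alpha(1-\eta^{1/4})$ if $\bar h\ge1-\eta^{1/4}$.

Suppose instead that $\bar h<1-\eta^{1/4}$. By Step 2 and the uniform integrability of $\ell_\omega$, we have $\E\ell_\omega\to\bar h/(1-\bar h)\le\eta^{-1/4}$. Let $\mathcal F=\sum_\omega a_\omega a_\omega^*$, the sum being over all cells. Then $\mathcal FA=(AVV^\top+VV^\top A)/2$. Its eigenvalues are $(w_i+w_j)/2$, $i\le j$, where the $w_i$ are the eigenvalues of $VV^\top$.

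Let $\Pi$ be the spectral projection of $\mathcal F$ on $[\sqrt\eta/2,\infty)$. If $k$ of the $w_i$ are at least $\sqrt\eta$, then $\tr\Pi\ge pk-k^2/2$. By the Marchenko--Pastur law, $k/p\to\kappa_\eta$ in probability, where $\kappa_\eta\to\min\{\alpha,1\}$ as $\eta\downarrow0$. With $R=(\eta I+\cA^*\cA)^{-1}$ and $\Pi\preceq2\eta^{-1/2}\mathcal F$,
\[
\tr H=\tr(I-\eta R)\ge\tr\Pi-\eta\tr(R\Pi)\ge\tr\Pi-2\sqrt\eta\,\tr(R\mathcal F)\ge\tr\Pi-2\sqrt\eta\sum\nolimits_\omega\ell_\omega .
\]
In this case the limit is at least $\kappa_\eta-\kappa_\eta^2/2-2\alpha\eta^{1/4}$. Insert the smaller of the two bounds in \eqref{eq:trH} and let $\eta\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
If $w$ is orthogonal to all $\beta_{S_t}$, then $(ww^\top,0)\in\cL$. Therefore
\[
r^0\le r_T\le\min\Big\{\sum\nolimits_t|S_t|,\ N-\tfrac12(p-T)_+^2\Big\}.
\]
The right-hand side divided by $p^2$ tends to $\rho(\alpha)$ in $L^1$. By Lemma~\ref{lem:rank}, so do $r^0/p^2$ and $r_T/p^2$.

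Rank is submodular and the $S_t$ are independent and identically distributed, so $\E\Delta_k$ is nonincreasing in $k$. For small $\delta>0$, all limit points of $\E\Delta_T/p$ therefore lie between $\{\rho(\alpha+\delta)-\rho(\alpha)\}/\delta$ and $\{\rho(\alpha)-\rho(\alpha-\delta)\}/\delta$. Let $\delta\downarrow0$.
\end{proof}

\subsection*{II. Proof of Theorem~\ref{thm:threshold}(i)}
The kernel of $M_0$ contains $(\diag(a),a)$ for every $a\in\R^p$, so $\theta_0$ must be perturbed. Let $\mathbb B$ be the space of $p\times p$ matrices with zero diagonal and $B_{ij}=B_{ji}$ whenever $|i-j|>1$. Then $\dim(\mathbb B\times\R^p)=N-1$. On this space define
\[
M_1(B,g)=Z\circ(BZ-g\one^\top).
\]

\begin{lemma}\label{lem:degenerate}
For every pattern, $r^0\le\rank M_1\le r$. In particular, if $M_1$ is injective, the pattern is complete at generic $\theta$.
\end{lemma}

\begin{proof}
In $M_0$ the diagonal of $A$ can be absorbed in $g$, which gives the first inequality. For the second, let $P_{ij}=1$ if $|i-j|=1$ and $P_{ij}=0$ otherwise, and take $\theta_\epsilon=(I+\epsilon P,\one)$. For $i\in S_t$, the $i$-th slope is $1-\epsilon(Pz_t)_i+O(\epsilon^2)$. Hence, for $A\in\Sym$ with zero diagonal and $a,g\in\R^p$, the map $M$ at $\theta_\epsilon$ satisfies
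\begin{equation}\label{eq:limit}
M\big(A+\epsilon^{-1}\diag(a),\ g+\epsilon^{-1}a\big)\longrightarrow M_1\big(A-\diag(a)P,\ g\big)\qquad(\epsilon\to0).
\end{equation}
The matrices $B=A-\diag(a)P$ exhaust $\mathbb B$, since $B_{i,i+1}-B_{i+1,i}=a_{i+1}-a_i$. Rank is lower semicontinuous, so $M$ has rank at least $\rank M_1$ at $\theta_\epsilon$ for small $\epsilon\ne0$. The same then holds at generic $\theta$.
\end{proof}

\begin{lemma}\label{lem:sprinkle}
Let $\mathcal W\subseteq\mathbb B\times\R^p$ be a subspace of dimension $d\ge1$ on which $(B,g)\mapsto B$ is injective. Let $z$ have independent Bernoulli$(q)$ entries, and let $d'$ be the dimension of $\{(B,g)\in\mathcal W:z\circ(Bz-g)=0\}$. With $q_*=\min\{q,1-q\}$,
\[
\E\sqrt{d'}\le\sqrt d-q_*^2/16 .
\]
\end{lemma}

\begin{proof}
Give the unordered pair $\{i,j\}$, $i\neq j$, the weight $2^i+2^j$. These weights are distinct. The \emph{leading pair} of $B\ne0$ is the heaviest pair with $(B_{ij},B_{ji})\neq(0,0)$. Call $i$ a \emph{pivot} if some $(B^{(i)},g^{(i)})\in\mathcal W$ has a leading pair $\{i,j(i)\}$ with $B^{(i)}_{i,j(i)}\ne0$. Fix one such element for each pivot, and let $k$ be the number of pivots.

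In an echelon basis of $\mathcal W$, a pair with $|i-j|>1$ leads at most one element, and if it does, both its members are pivots. A pair with $|i-j|=1$ leads at most two elements, and if it leads any, it contains a pivot. Hence $d\le\binom k2+4k\le4k^2$.

Generate $z$ in two stages. First label the coordinates independently as \emph{coin}, \emph{one} or \emph{zero}, with probabilities $q_*$, $q-q_*/2$ and $1-q-q_*/2$. Then fill the coin coordinates with independent fair bits $x_j$. Let $\mathcal I$ be the set of pivots $i$ that are labelled one and whose partner $j(i)$ is labelled coin. Then $\E|\mathcal I|\ge kq_*^2/2$. Given the labels, consider the square matrix
\[
F(x)_{ii'}=(B^{(i')}z-g^{(i')})_i,\qquad i,i'\in\mathcal I .
\]
Its entries are affine in $x$, and $d-d'\ge\rank F(x)$.

We claim that $\det F$ is a nonzero polynomial. Its homogeneous part of degree $|\mathcal I|$ is the determinant of the matrix with entries $\sum_{j\text{ coin}}B^{(i')}_{ij}x_j$. In that matrix substitute $x_j=\tau^{2^j}$, multiply row $i$ by $\tau^{2^i}$, and divide column $i'$ by $\tau^{2^{i'}+2^{j(i')}}$. As $\tau\to\infty$, only terms with $\{i,j\}=\{i',j(i')\}$ survive. The labels then force $i=i'$ and $j=j(i')$. The limit is a nonsingular diagonal matrix, which proves the claim.

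We use the Schwartz--Zippel lemma with multiplicities \citep{DKSS}: for a nonzero polynomial of degree at most $m$, the order of vanishing at a uniformly random point with coordinates in $\{0,1\}$ has mean at most $m/2$. The order of vanishing of $\det F$ at $x$ is at least the corank of $F(x)$. Thus
\[
\E(d-d')\ge\tfrac12\E|\mathcal I|\ge q_*^2\sqrt d/8 .
\]
Conclude with $\sqrt{d'}\le\sqrt d-(d-d')/(2\sqrt d)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(i)]
Let $d_k=\dim\ker M_1$ for the first $k$ data sets, and let $T_0=\lceil\alpha_qp\rceil$. Since $\rho(\alpha_q)=1/2$, Lemmas~\ref{lem:rank} and~\ref{lem:degenerate} give $\E d_{T_0}=o(p^2)$.

Let $\mathcal G$ be the event that every covariate occurs in one of the first $T_0$ data sets. Its probability tends to one. On $\mathcal G$, a kernel element with $B=0$ has $g=0$. Lemma~\ref{lem:sprinkle} therefore applies, conditionally on the past, at each step $k\ge T_0$ with $d_k>0$. As $d_k$ is nonincreasing, summing over $T_0\le k<T$ gives
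\[
(T-T_0)\,\frac{q_*^2}{16}\,\Prob(d_T>0,\ \mathcal G)\le\E\sqrt{d_{T_0}}=o(p).
\]
Because $T-T_0\sim(\alpha-\alpha_q)p$, we get $\Prob(d_T>0)\to0$. Apply Lemma~\ref{lem:degenerate}.
\end{proof}

\subsection*{III. Proofs of Theorems~\ref{thm:any} and~\ref{thm:threshold}(ii)}
A \emph{relation} is an element $u=(u_t)_t$ of $\cK=(\mathrm{range}\,M)^\perp$. Thus $u_t$ is supported on $S_t$, and $\sum_tu_t^\top(A\beta_{S_t}-g)=0$ for all $(A,g)\in\Sym\times\R^p$. In particular $\sum_tu_t=0$. Write $D_A$ for the block diagonal matrix with blocks $A_{S_tS_t}$.

The next lemma compares tangent spaces at parameters with the same image, a device that \citet{Connelly} used for generic frameworks. Since the parameters with given slopes form an open subset of a linear space, it here makes $\cK$ an invariant subspace.

\begin{lemma}\label{lem:invariant}
If $\theta$ is generic and $(A,g)\in\cL$, then $D_\Sigma^{-1}D_A\,\cK\subseteq\cK$.
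\end{lemma}

\begin{proof}
Let $\Phi(\theta)=(\beta_{S_t}(\theta))_t$. Differentiating \eqref{eq:normal} gives $\mathrm d\Phi_\theta=-D_\Sigma^{-1}M$. So $\Phi$ has constant rank near $\theta$. By the constant rank theorem, it maps a neighbourhood of $\theta$ onto a submanifold, whose tangent space at $\Phi(\theta')$ is the range of $\mathrm d\Phi_{\theta'}$.

For small $\epsilon\neq0$, the point $\theta'=\theta+\epsilon(A,g)$ has the same slopes as $\theta$. It therefore has the same map $M$ and the same tangent space. The orthogonal complement of that space is $(D_\Sigma+\epsilon D_A)\cK$ when computed at $\theta'$, and $D_\Sigma\cK$ when computed at $\theta$. Their equality gives $D_A\cK\subseteq D_\Sigma\cK$.
\end{proof}

Let $\cK^+$ be the space of relations $(u_0,u_1,\ldots,u_T)$ of the pattern extended by $S_0=[p]$.

\begin{lemma}\label{lem:block}
Let $\theta$ be generic and $\beta$ determined. There is a nonzero subspace $\mathcal U\subseteq\cK^+$ with
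\[
\dim\cL\le\tfrac12\,p\,(\dim\mathcal U+1)
\]
on which each map $u\mapsto u_t$ is either zero or injective.
\end{lemma}

\begin{proof}
By \eqref{eq:det}, appending $S_0$ changes neither $\cL$ nor $r$. Hence $\dim\cK^+=\dim\cK+p$, and $u\mapsto u_0$ maps $\cK^+$ onto $\R^p$.

Apply Lemma~\ref{lem:invariant} to the extended pattern. The operators $D_\Sigma^{-1}D_A$, $(A,g)\in\cL$, are self-adjoint for the inner product defined by $D_\Sigma$. So $\cK^+$ is a direct sum of minimal nonzero subspaces invariant under all of them. Let $\mathcal U$ be a summand of largest dimension $d$. The operators are block diagonal, so the kernel of $u\mapsto u_t$ in $\mathcal U$ is invariant. By minimality it is $\{0\}$ or $\mathcal U$.

The images of the summands under $u\mapsto u_0$ span $\R^p$, have dimension at most $d$, and are invariant under all $\Sigma^{-1}A$. Decompose $\R^p$ into $\Sigma$-orthogonal minimal invariant subspaces $\mathcal V_k$ of these operators. The $\Sigma$-orthogonal projection on $\mathcal V_k$ commutes with every $\Sigma^{-1}A$. It maps at least one of the images to a nonzero invariant subspace of $\mathcal V_k$, hence onto $\mathcal V_k$. Therefore $m_k=\dim\mathcal V_k\le d$.

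For $x\in\mathcal V_k$ and $y\in\mathcal V_l$ with $k\neq l$, we have $x^\top Ay=x^\top\Sigma(\Sigma^{-1}Ay)=0$. Each $(A,g)\in\cL$ is thus specified by the restrictions of the form $A$ to the $\mathcal V_k$, since $g=A\beta$. Consequently $\dim\cL\le\sum_km_k(m_k+1)/2\le p(d+1)/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
A nonzero $u\in\mathcal U$ satisfies $\sum_{t\ge0}u_t=0$, so $u_t\ne0$ for some $t\ge1$. For that $t$, the map $u\mapsto u_t$ is injective on $\mathcal U$, whence $\dim\mathcal U\le s$. Thus $r=N-\dim\cL\ge N-p(s+1)/2=p(p+2-s)/2$. Finally, $r\le\sum_t|S_t|$ by \eqref{eq:M}.
\end{proof}

Put $y_t=\one-z_t$ and $\bar q=\max\{q,1-q\}$. We use an observation of \citet{Odlyzko}. A vector of $m$ independent Bernoulli$(1-q)$ variables lies in a given $k$-dimensional subspace with probability at most $\bar q^{\,m-k}$, because on that subspace some $k$ coordinates determine the others.

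\begin{lemma}\label{lem:long}
Under \textit{A2.pattern} with generic $\theta$, there is a $\gamma>0$ such that, with probability tending to one, every nonzero $u\in\cK^+$ has $u_t\neq0$ for more than $\gamma p$ indices $t\ge1$.
\end{lemma}

\begin{proof}
Let $k=\lfloor\gamma p\rfloor$ with $\gamma<\alpha$, and let $C_t=[p]\setminus S_t$. With probability tending to one, $|C_t|\ge(1-q)p/2$ for all $t\le T$. Take $J\subseteq[T]$ with $|J|=k$, take $t\in J$, and condition on such a $C_t$. The restriction of $y_t$ to $C_t$ is a vector of ones. Expose the other $y_\tau$, $\tau\in J$, in turn. The $k$ restrictions to $C_t$ are linearly dependent with probability at most $k\bar q^{\,(1-q)p/2-k}$. For small $\gamma$,
\[
\binom Tk\,k^2\,\bar q^{\,(1-q)p/2-k}\to0 .
\]
We may therefore assume that these restrictions are independent for all $J$ and all $t\in J$.

Consider at $\theta_0$ a relation supported on $J\cup\{0\}$. Taking $g=A\one$ gives $\sum_{t\in J}u_t^\top Ay_t=0$ for all $A\in\Sym$. That is, $UW^\top+WU^\top=0$, where $U$ and $W$ have the columns $u_t$ and $y_t$, $t\in J$. Since $W$ has full column rank, $U=-WU^\top W(W^\top W)^{-1}$. Each $u_t$, $t\in J$, is thus a linear combination of the $y_\tau$, $\tau\in J$, that vanishes on $C_t$. Hence $u_t=0$ for all $t\in J$, and then $u_0=0$.

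So the map $M$ of the pattern indexed by $J\cup\{0\}$ is surjective at $\theta_0$, and therefore at every generic $\theta$. This holds for all $J$ of size $k$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(ii)]
First let $\alpha<1$. The vectors $y_1,\ldots,y_T$ are linearly independent with probability at least $1-T\bar q^{\,p-T}\to1$. They are the vectors $\beta-\beta_{S_t}$ at $\theta_0$, so the latter are then independent at generic $\theta$ as well. Choose $w$ with $w^\top(\beta-\beta_{S_t})=1$ for all $t$. Then $(A,g)=(ww^\top,(w^\top\beta-1)w)$ lies in $\cL$, while $A\beta-g=w\ne0$. By \eqref{eq:det}, $\beta$ is not determined.

In the remaining case, $q<1/2$ and $1\le\alpha<1/(2q)$. Fix $\alpha'\in(\alpha,1/(2q))$ and put $T'=\lfloor\alpha'p\rfloor$ and $\delta=(1/2-q\alpha')/2>0$. Let $\nu_k=\dim\cK^+$ for the first $k$ data sets. As $\rho(\alpha')=q\alpha'$, Theorem~\ref{thm:rank} gives
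\begin{equation}\label{eq:few}
\E\nu_{T'}\le p+qpT'-\E r_{T'}=o(p^2).
\end{equation}
Let $\pi_p$ be the probability that the first $T$ data sets determine $\beta$. Take $\gamma$ from Lemma~\ref{lem:long}, applied to $T'$ data sets. For $T<k\le T'$, let $\mathcal E_k$ be the event that, for the first $k$ data sets,
\begin{compactenum}[(a)]
\item $\beta$ is determined;
\item $\dim\cL\ge\delta p^2$;
\item every nonzero element of $\cK^+$ involves more than $\gamma p$ of these data sets.
\end{compactenum}
Property (a) persists when data sets are added. Properties (b) and (c) persist when data sets are removed, and hold at $k=T'$ with probability tending to one. Hence $\Prob(\mathcal E_k)\ge\pi_p-o(1)$, uniformly in $k$.

Removing data set $t$ lowers $\nu_k$ by the rank of $u\mapsto u_t$ on $\cK^+$. On $\mathcal E_k$, Lemma~\ref{lem:block} provides a subspace $\mathcal U$ of dimension at least $2\delta p-1$. By (c), the map $u\mapsto u_t$ is nonzero on $\mathcal U$, and hence injective on it, for more than $\gamma p$ values of $t\in[k]$. The first $k$ data sets are exchangeable, so
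\[
\E(\nu_k-\nu_{k-1})\ge\frac{\gamma p}{T'}\,(2\delta p-1)\,\Prob(\mathcal E_k).
\]
Summing over $T<k\le T'$ gives $\E\nu_{T'}\ge\delta'p^2\{\pi_p-o(1)\}$ for some constant $\delta'>0$. By \eqref{eq:few}, $\pi_p\to0$.
\end{proof}

\subsection*{IV. Proofs of Theorems~\ref{thm:large} and~\ref{thm:small}}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
(i) We have $\hat M=M+O_P(n^{-1/2})$, and zero is an eigenvalue of $M^*M$ of multiplicity exactly $N-r$. The projection on the eigenvectors for the $N-r$ smallest eigenvalues is therefore a smooth function of $\hat M$ near $M$. The criterion defining $\hat\beta$ is quadratic in $b$, with coefficients that are linear in this projection. At $\hat M=M$ it vanishes at $\beta$, by \eqref{eq:det}. Its Hessian there is $2\sum_kA_k^2$, which is positive definite because $\Sigma$ is a linear combination of the $A_k$. So $\hat\beta$ is a smooth function of $\hat M$ near $M$, with value $\beta$ at $M$.

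(ii) By \eqref{eq:det}, every neighbourhood of $\theta$ contains a $\theta'$ with the same $\beta_{S_t}$ and a different $\beta$. Take nonsingular normal laws with these two parameters. Under either law, $\sqrt{n_t}(\hat b_t-\beta_{S_t})_{S_t}$ is centred normal given the design, with a covariance matrix that converges in probability to a nonsingular limit. The joint law of these vectors therefore converges in total variation to a nonsingular normal law. The two limits are mutually absolutely continuous, so the two sequences of laws of $(\hat b_t)_t$ are mutually contiguous. An estimator that converges in probability to $\beta(\theta)$ under one of them does so under the other, where it is inconsistent.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Given $S_t$, normality makes $\hat b_t$ unbiased for $\beta_{S_t}$. Its variance is finite, because the inverse Wishart mean exists for $n\ge|S_t|+3$. The linear map \eqref{eq:iv} therefore equals $\bar M+O_P(T^{-1/2})$, where
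\[
\bar M(A,g)=\E\big[\{z\circ(A\beta_S-g)\}z^\top\big]
\]
and $S$ is the support of $z$. By \eqref{eq:normal}, $\bar M\theta=0$.

Under the substitution \eqref{eq:limit}, $\bar M$ at $\theta_\epsilon$ tends to $(B,g)\mapsto\E[\{z\circ(Bz-g)\}z^\top]$. Since $z_i^2=z_i$, row $i$ of this matrix is $(B_{i,*}-g_ie_i^\top)\,\E(z_izz^\top)$. As $B_{ii}=0$ and $\E(z_izz^\top)$ is nonsingular, the limit map is injective on $\mathbb B\times\R^p$. So $\bar M$ has rank $N-1$ at $\theta_\epsilon$ for small $\epsilon\neq0$. Its entries are rational in $\theta$, so it has rank $N-1$ for almost every $\theta$.

For such $\theta$ the kernel of $\bar M$ is $\R\theta$. As in the previous proof, $(\tilde A,\tilde g)=\pm\theta/\|\theta\|+O_P(T^{-1/2})$. Hence $\tilde A^{-1}\tilde g=\beta+O_P(T^{-1/2})$.
\end{proof}

\end{document}
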